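# A short convergence proof for a multi-step algorithm for generalized mixed equilibrium problems and variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Latif and Al-Mazrooei showed that a multi-step viscosity algorithm in a real Hilbert space converges strongly to a common solution of finitely many generalized mixed equilibrium problems, finitely many variational inclusions, a system of variational inequalities and countably many nonexpansive fixed point problems. We give a short, self-contained proof. The iteration maps are eventually contractions, and every ball about the desired solution, however small, is eventually invariant under them. Hence the distance from the iterates to each such ball tends to zero. As in the original result, we assume that a common solution exists, that the usual monotonicity and step-size restrictions hold, that the viscosity parameters tend to zero with divergent sum, and that the relaxation parameters stay away from 0 and 1. The four summability conditions of the original result are not needed.

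*Keywords:* Invariant ball, viscosity approximation, mixed equilibrium problem, variational inclusion, W-mapping, strong convergence.

*2020 MSC:* 47H09, 47H05, 47J20, 47J25.

## 1. Introduction

Equilibrium problems, variational inequalities, variational inclusions and fixed point problems can be solved simultaneously by one iteration. We begin with the four problems that enter the theorem of Ceng, Latif and Al-Mazrooei [7]. Here $C$ is a nonempty closed convex set in a real Hilbert space $H\ne\{0\}$, $P_C$ is the metric projection onto $C$, and $M,N$ are positive integers.

**Generalized Mixed Equilibrium Problems.** Given $\Theta:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R\cup\{+\infty\}$ and $A:H\to H$, the set $\mathrm{GMEP}(\Theta,\varphi,A)$ consists of the points $x\in\operatorname{dom}\varphi$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0\quad\text{for all }y\in C.$$

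**System of Variational Inequalities.** Given $F_1,F_2:C\to H$ and $\nu_1,\nu_2>0$, put
$$G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2),\qquad \Gamma=\mathrm{Fix}(G).$$
The points of $\Gamma$ are the first components of the solutions of the system of two variational inequalities studied in [8].

**Variational Inclusions.** Given $B:C\to H$ and $R:C\to2^H$, put $\mathrm I(B,R)=\{x\in C:0\in Bx+Rx\}$.

**Common Fixed Points.** Given $T_1,T_2,\ldots:C\to C$, one looks for a point fixed by every $T_n$.

**The Combined Problem.** Let
$$\Omega=\bigcap_{n=1}^\infty\mathrm{Fix}(T_n)\cap\bigcap_{k=1}^M\mathrm{GMEP}(\Theta_k,\varphi_k,A_k)\cap\bigcap_{i=1}^N\mathrm I(B_i,R_i)\cap\Gamma.$$

**Problem 1.1.** Given a bounded linear operator $V$ on $H$, a mapping $f:H\to H$ and a constant $\gamma$, find $x^*\in\Omega$ with
$$\langle(V-\gamma f)x^*,x^*-x\rangle\le0\quad\text{for all }x\in\Omega.\tag{1.1}$$

Theorem 3.1 of [7] states that Algorithm 3.1 below converges strongly to the solution of this problem. Its proof first obtains $\|x_{n+1}-x_n\|\to0$ from four summability conditions and then estimates the residuals one at a time.

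Shorter methods exist for related iterations. Aoyama and Kimura [1, 2] and Aoyama and Kohsaka [4] proved abstract convergence theorems for sequences of mappings. Hypotheses of that kind can be checked with composition rules such as those of Cegielski, Reich and Zalas [6]. The closest recent work is that of Sulaver [13], who treats one equilibrium problem, the mapping $G$ and W-mappings without summability conditions. That proof establishes weighted residual estimates, bounds the orbit and derives a scalar recursion. It then argues in two cases, in the manner of Maingé [10], according to whether $\|x_n-x^*\|$ is eventually monotone.

In this paper we study the iteration maps rather than the orbit. Suppose that infinitely many of them pushed a point out of a given ball about $x^*$. Those points would have a weak cluster point in $\Omega$ that violates (1.1). So the ball is eventually invariant, and convergence follows from a single contraction inequality. No lemma of [7] and no abstract convergence theorem is used.

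## 2. Preliminaries

We write $a_n\rightharpoonup a$ for weak convergence, and $a_n\approx b_n$ when $\|a_n-b_n\|\to0$. Sequences may be indexed by any infinite subset of $\mathbb N$.

A mapping $A$ is *$\mu$-inverse strongly monotone* ($\mu$-ism), where $\mu>0$, if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$ on its domain. A mapping $R:C\to2^H$ is *monotone* if $\langle\xi-\xi',u-u'\rangle\ge0$ whenever $\xi\in Ru$ and $\xi'\in Ru'$. As in [7], it is *maximal monotone* if moreover $(I+rR)C=H$ for all $r>0$. Its resolvent $J_{R,r}=(I+rR)^{-1}:H\to C$ is then single-valued, by monotonicity. The projection $P_C$ is the resolvent of the normal cone of $C$.

For $T_k:C\to C$ and $\lambda_k\in(0,1)$, the W-mappings [12] are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(1\le k\le n),\qquad W_n=U_{n,1}.\tag{2.1}$$

The facts in this section are known, and we prove them for completeness. The first contains the demiclosedness principle (see [11]).

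**Lemma 2.1.** *Let $T:C\to C$ be nonexpansive. Then $\mathrm{Fix}(T)$ is closed and convex. If $z_n\in C$, $z_n\rightharpoonup z$ and $Tz_n\approx z_n$, then $Tz=z$.*

*Proof.* For $y\in C$, the function $\ell_y(x)=\|x-Ty\|^2-\|x-y\|^2$ is continuous and affine, and $\ell_y(y)=\|y-Ty\|^2$. Hence $\mathrm{Fix}(T)=C\cap\bigcap_{y\in C}\{\ell_y\le0\}$ is closed and convex. In the second assertion, $z\in C$ and $\|z_n-Tz\|\le\|z_n-Tz_n\|+\|z_n-z\|$. So $\ell_z(z)=\lim\ell_z(z_n)\le0$. □

Part (a) of the next lemma is the averagedness of a forward–backward step (see [9]). One inequality gives both parts.

**Lemma 2.2.** *Let $R:C\to2^H$ be maximal monotone, let $A:C\to H$ be $\mu$-ism, and put $Q_r=J_{R,r}(I-rA)$ for $r>0$. Then $\mathrm{Fix}(Q_r)=\mathrm I(A,R)$, and the following hold.*

(a) *For all $x,y\in C$,*
$$\|Q_rx-Q_ry\|^2+\Big(1-\frac r{2\mu}\Big)\|(x-Q_rx)-(y-Q_ry)\|^2\le\|x-y\|^2.$$
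*In particular, $Q_r$ is nonexpansive if $r\le2\mu$.*

(b) *If $z_n\in C$, $z_n\rightharpoonup z$, $\inf r_n>0$ and $Q_{r_n}z_n\approx z_n$, then $z\in\mathrm I(A,R)$.*

*Proof.* The equation $u=Q_rx$ means $(x-u)/r-Ax\in Ru$, which identifies the fixed points. Let $u=Q_rx$, $v=Q_sy$ and $d=(x-u)-(y-v)$, so that $u-v=x-y-d$. Since $R$ is monotone,
$$\begin{aligned}\Big\langle\frac{x-u}r-\frac{y-v}s,\,u-v\Big\rangle&\ge\langle Ax-Ay,x-y-d\rangle\\&\ge\mu\|Ax-Ay\|^2-\|Ax-Ay\|\|d\|\ge-\frac{\|d\|^2}{4\mu}.\end{aligned}\tag{2.2}$$
For (a), take $s=r$ and expand $\|x-y\|^2=\|(u-v)+d\|^2$.

For (b), take $x=z_n$, $r=r_n$, $y=z$ and $s=\mu$. As $n\to\infty$, we have $(x-u)/r\to0$, $u\rightharpoonup z$ and $d\to v-z$. So (2.2) gives $-\|z-v\|^2/\mu\ge-\|z-v\|^2/(4\mu)$, whence $z=v=Q_\mu z$. □

The bifunctions are subject to the standard conditions, for all $x,y,z\in C$:

- (A1) $\Theta(x,x)=0$;
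- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Let $\varphi$ be proper, convex and lower semicontinuous. As in [3], an equilibrium problem can be written as an inclusion. For $u\in\operatorname{dom}\varphi$ put
$$R^{\Theta,\varphi}u=\{\xi\in H:\Theta(u,y)+\varphi(y)-\varphi(u)\ge\langle\xi,y-u\rangle\text{ for all }y\in C\},$$
and let $R^{\Theta,\varphi}u=\emptyset$ otherwise. Adding two such inequalities and using (A2) shows that $R^{\Theta,\varphi}$ is monotone. The equilibrium resolvent $T_r^{(\Theta,\varphi)}$ sends $x\in H$ to the point $u\in\operatorname{dom}\varphi$ with
$$\Theta(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in C.\tag{2.3}$$
Directly from the definitions,
$$T_r^{(\Theta,\varphi)}=(I+rR^{\Theta,\varphi})^{-1},\qquad\mathrm{GMEP}(\Theta,\varphi,A)=\mathrm I(A,R^{\Theta,\varphi}).\tag{2.4}$$

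The last fact says only that this resolvent is everywhere defined, as the algorithm presupposes. It goes back to Blum and Oettli [5] and is usually quoted.

**Proposition 2.3.** *Under these assumptions on $\Theta$ and $\varphi$, (2.3) has a solution for all $x\in H$ and $r>0$. Thus $R^{\Theta,\varphi}$ is maximal monotone.*

*Proof.* Put $D=\operatorname{dom}\varphi$ and $\psi=\varphi+\|\cdot-x\|^2/(2r)$. For $y\in D$, the function $a(y,\cdot)=\Theta(y,\cdot)+\psi-\psi(y)$ is convex, lower semicontinuous and coercive on $C$. So $L_y=\{a(y,\cdot)\le0\}\subset D$ is weakly compact.

For finitely many $y_i\in D$, (A2) gives $\sum_{i,j}s_is_ja(y_i,y_j)\le0$ for every probability vector $s$. Von Neumann's minimax theorem states that $\min_t\max_s=\max_s\min_t$ for a bilinear form on probability vectors. It therefore provides a probability vector $t$ with $\sum_jt_ja(y_i,y_j)\le0$ for all $i$. Then $\sum_jt_jy_j\in\bigcap_iL_{y_i}$. By compactness, some $u$ lies in every $L_y$.

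For $y\in D$, $0<\tau<1$ and $y_\tau=u+\tau(y-u)$, conditions (A1), (A4) and $u\in L_{y_\tau}$ give
$$0\le\tau\Theta(y_\tau,y)+(1-\tau)(\psi(y_\tau)-\psi(u)).$$
Here $\psi(y_\tau)-\psi(u)\le\tau[\varphi(y)-\varphi(u)+\frac1r\langle y-u,u-x\rangle]+O(\tau^2)$. Dividing by $\tau$ and letting $\tau\downarrow0$, we obtain (2.3) from (A3). For $y\notin D$, (2.3) is trivial. □

## 3. Algorithm and Convergence Theorem

**Algorithm 3.1** ([7]). Starting from any $x_1\in H$, compute
$$\begin{cases}u_n=T^{(\Theta_M,\varphi_M)}_{r_{M,n}}(I-r_{M,n}A_M)\cdots T^{(\Theta_1,\varphi_1)}_{r_{1,n}}(I-r_{1,n}A_1)x_n,\\ v_n=J_{R_N,\lambda_{N,n}}(I-\lambda_{N,n}B_N)\cdots J_{R_1,\lambda_{1,n}}(I-\lambda_{1,n}B_1)u_n,\\ x_{n+1}=P_C[\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nV)W_nGv_n].\end{cases}$$

**Theorem 3.1.** *Suppose that $\Omega\ne\emptyset$ and that the following hold.*

(i) *For $1\le k\le M$, $\Theta_k$ satisfies* (A1)–(A4)*, $\varphi_k:C\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, $A_k:H\to H$ is $\mu_k$-ism, and $\{r_{k,n}\}_n$ lies in a compact subinterval of $(0,2\mu_k)$.*

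(ii) *For $1\le i\le N$, $R_i:C\to2^H$ is maximal monotone, $B_i:C\to H$ is $\eta_i$-ism, and $\{\lambda_{i,n}\}_n$ lies in a compact subinterval of $(0,2\eta_i)$.*

(iii) *For $j=1,2$, $F_j:C\to H$ is $\zeta_j$-ism and $0<\nu_j\le2\zeta_j$.*

(iv) *Each $T_n:C\to C$ is nonexpansive, $\lambda_n\in(0,1)$, and $W_n$ is given by (2.1).*

(v) *$V$ is bounded and linear with $\langle Vx,x\rangle\ge\bar\gamma\|x\|^2$ on $H$, $f:H\to H$ is $l$-Lipschitz, and $0\le\gamma l<\bar\gamma$.*

(vi) *$\alpha_n,\beta_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$.*

*Then Problem 1.1 has exactly one solution $x^*$, it satisfies $x^*=P_\Omega(I-(V-\gamma f))x^*$, and the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to it. If $V$ is self-adjoint and $\nabla h=\gamma f$, then $x^*$ is also the unique minimizer of $\frac12\langle Vx,x\rangle-h(x)$ over $\Omega$.*

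This contains [7, Theorem 3.1], read with the hypotheses used in its proof; see Remark 3.3(a).

*Proof.* Since $x_n\in C$ for $n\ge2$, we restrict all the steps of the algorithm to $C$. Put $m=M+N$, and let $Q^1_n,\dots,Q^m_n$ be the steps leading from $x_n$ to $v_n$, in the order in which they are applied. By (2.4) and Proposition 2.3, each $Q_n^j$ is a mapping $Q_r$ of Lemma 2.2. Its data $A,R,\mu$ depend only on $j$, and $r$ stays in a compact subinterval of $(0,2\mu)$. Put
$$S_n=W_nGQ^m_n\cdots Q^1_n,\qquad\Psi_n=\alpha_n\gamma f+\beta_nI+((1-\beta_n)I-\alpha_nV)S_n,$$
so that $x_{n+1}=P_C\Psi_nx_n$ for $n\ge2$.

By Lemma 2.2(a) and (2.1), the mappings $Q^j_n$, $G$, $T_k$, $U_{n,k}$ and $S_n$ are nonexpansive self-mappings of $C$, and they fix every point of $\Omega$. By Lemma 2.1, $\Omega$ is closed and convex. The proof has four steps.

**Step 1.** *The solution $x^*$ exists and is unique, and $\Psi_n$ is eventually a contraction.*

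Put $\kappa=(\bar\gamma-\gamma l)/2>0$. Let $t,\alpha>0$ satisfy $\alpha\|V\|^2\le2\kappa t$. For every unit vector $e$,
$$2t\|te-\alpha Ve\|\le t^2+\|te-\alpha Ve\|^2\le2t^2-2t\alpha\bar\gamma+\alpha^2\|V\|^2\le2t(t-\alpha\bar\gamma+\alpha\kappa).$$
Hence
$$\|tI-\alpha V\|+\alpha\gamma l\le t-\kappa\alpha.\tag{3.1}$$

For every $\alpha>0$, the solutions of Problem 1.1 are the fixed points of $P_\Omega(I-\alpha(V-\gamma f))$. For small $\alpha$ this mapping is a contraction, by (3.1) with $t=1$. So there is exactly one solution $x^*$, and the choice $\alpha=1$ gives the stated equation.

If $V$ is self-adjoint and $\nabla h=\gamma f$, then $\frac12\langle Vx,x\rangle-h(x)$ has the strongly monotone gradient $V-\gamma f$. It is therefore convex, and (1.1) characterizes its minimizers over $\Omega$.

Finally, (3.1) applies to $t=1-\beta_n$ and $\alpha=\alpha_n$ for all large $n$. For these $n$,
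$$\|\Psi_nx-\Psi_ny\|\le(1-\kappa\alpha_n)\|x-y\|\qquad(x,y\in C).\tag{3.2}$$

For the remaining steps, fix $\varepsilon>0$ and put
$$K=\{x\in C:\|x-x^*\|\le\varepsilon\}.$$
Every nonexpansive self-mapping of $C$ that fixes $x^*$ maps $K$ into itself. Call a sequence $a_n\in K$ *peripheral* if $\|a_n-x^*\|\to\varepsilon$. Two rules apply to sequences $a_n,b_n\in K$.

- (P1) If $L_n:C\to C$ are nonexpansive and fix $x^*$, and $L_na_n$ is peripheral, then so is $a_n$.
- (P2) If $t_n\in(0,1)$ stays away from 0 and 1, and $c_n=t_na_n+(1-t_n)b_n$ is peripheral, then $a_n\approx b_n\approx c_n$. In particular, all three sequences are peripheral.

The first holds because $\|L_na_n-x^*\|\le\|a_n-x^*\|\le\varepsilon$. The second holds because
$$t_n(1-t_n)\|a_n-b_n\|^2=t_n\|a_n-x^*\|^2+(1-t_n)\|b_n-x^*\|^2-\|c_n-x^*\|^2\le\varepsilon^2-\|c_n-x^*\|^2.$$

**Step 2.** *Suppose that, along an infinite set of indices, $z_n\in K$, $z_n\rightharpoonup z$ and $\beta_nz_n+(1-\beta_n)S_nz_n$ is peripheral. Then $S_nz_n\approx z_n$ and $z\in\Omega$.*

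By (P2), $S_nz_n\approx z_n$ and $S_nz_n$ is peripheral. Put
$$z_n^0=z_n,\qquad z_n^j=Q_n^jz_n^{j-1}\quad(1\le j\le m),\qquad g_n=Gz_n^m.$$
By (P1), each $z_n^j$ is peripheral. Lemma 2.2(a) with $y=x^*$ then gives $z_n^j\approx z_n^{j-1}$, so $z_n^j\approx z_n$ for all $j$. By Lemma 2.2(b), $z$ solves all the equilibrium problems and inclusions.

Next, $U_{n,1}g_n=S_nz_n$ is peripheral. Suppose that $U_{n,k}g_n$ (with $n\ge k$) is peripheral for some fixed $k$. Then (2.1) and (P2) give
$$U_{n,k}g_n\approx T_kU_{n,k+1}g_n\approx g_n,\tag{3.3}$$
and (P1) shows that $U_{n,k+1}g_n$ is peripheral. By induction, (3.3) holds for every $k$.

The case $k=1$ gives $g_n\approx z_n$, so $g_n\rightharpoonup z$. Using also (3.3) for $k+1$ and for $k$, we get
$$Gz_n\approx Gz_n^m=g_n\approx z_n,\qquad T_kg_n\approx T_kU_{n,k+1}g_n\approx g_n.$$
By Lemma 2.1, $z$ is fixed by $G$ and by every $T_k$. Thus $z\in\Omega$.

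**Step 3.** *For all large $n$, $P_C\Psi_n$ maps $K$ into itself.*

Suppose not. Since $P_C$ is nonexpansive and fixes $x^*$, for infinitely many $n$ there is $z_n\in K$ such that $y_n=\Psi_nz_n$ satisfies
$$\|y_n-x^*\|>\varepsilon\ge\|z_n-x^*\|.$$
Pass to a subsequence along which (3.2) holds and $z_n\rightharpoonup z$. Put $q=\gamma f(x^*)-Vx^*$. Since $\Psi_nx^*=x^*+\alpha_nq$,
$$\begin{aligned}\|y_n-x^*\|^2&=\langle\Psi_nz_n-\Psi_nx^*,y_n-x^*\rangle+\alpha_n\langle q,y_n-x^*\rangle\\&\le(1-\kappa\alpha_n)\|y_n-x^*\|^2+\alpha_n\langle q,y_n-x^*\rangle.\end{aligned}$$
Therefore
$$\langle q,y_n-x^*\rangle\ge\kappa\varepsilon^2.\tag{3.4}$$

On the other hand, $z_n$ and $S_nz_n$ lie in the bounded set $K$ and $\alpha_n\to0$. Hence
$$y_n\approx\beta_nz_n+(1-\beta_n)S_nz_n\in K.$$
As $\|y_n-x^*\|>\varepsilon$, the sequence on the right is peripheral. Step 2 gives $y_n\approx z_n\rightharpoonup z\in\Omega$. Now (3.4) yields $\langle q,z-x^*\rangle\ge\kappa\varepsilon^2>0$, which contradicts (1.1).

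**Step 4.** *The iterates converge strongly to $x^*$.*

By Step 3 and (3.2), for all large $n$,
$$d(x_{n+1},K)\le\|P_C\Psi_nx_n-P_C\Psi_nP_Kx_n\|\le(1-\kappa\alpha_n)\,d(x_n,K).$$
Since $\sum_n\alpha_n=\infty$, it follows that $d(x_n,K)\to0$. Thus $\limsup\|x_n-x^*\|\le\varepsilon$, and $\varepsilon>0$ was arbitrary. □

Two hypotheses of Theorem 3.1 are implicit in [7]. The following example shows that neither can simply be omitted.

**Example 3.2.** Let $\Theta_k$, $\varphi_k$, $A_k$, $B_i$, $F_2$ and $f$ vanish, let $T_n=I$, and let each $R_i$ be the normal cone of $C$.

(a) *Some bound on $\nu_j$ is necessary.* Take $H=C=\mathbb R$, $V=F_1=I$, $\nu_1=10$, $\beta_n=1/2$ and $\alpha_n=1/(n+9)$. Then $\Omega=\{0\}$, but $x_{n+1}=(9\alpha_n-4)x_n$ diverges whenever $x_1\ne0$.

(b) *The minimization statement can fail without self-adjointness.* Take $H=\mathbb R^2$, $C=\mathbb R\times\{1\}$, $F_1=0$ and $V(a,b)=(a+b,b-a)$. Then $\Omega=C$ and $x^*=(-1,1)$. However, $\frac12\langle Vx,x\rangle=\frac12\|x\|^2$ is minimized over $\Omega$ at $(0,1)$.

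**Remark 3.3.** The theorem and its proof relate to earlier work as follows.

(a) In the printed statement of [7, Theorem 3.1], "$\Omega=\emptyset$" should read "$\Omega\ne\emptyset$", and $\mu_k$ and $\eta_i$ are interchanged. The proof there also uses $0<\nu_j<2\zeta_j$ and the norm formula for positive self-adjoint operators. We allow $\nu_j=2\zeta_j$ and need self-adjointness only for the minimization statement.

(b) The theorem in [7] assumes that $\{\alpha_n\}$, $\{\beta_n\}$, $\{r_{k,n}\}$ and $\{\lambda_{i,n}\}$ have absolutely summable increments, that $\sup_n\lambda_n<1$, and that a coercivity or boundedness condition, (B1) or (B2), holds. None of these is needed above. The summability conditions disappear because consecutive iteration maps are never compared. For related schemes, their removal is known [1, 4, 13], and so is the admissibility of arbitrary weights $\lambda_n\in(0,1)$ [13].

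(c) The main simplification over both [7] and [13] lies in Steps 3 and 4. There is no preliminary bound on the orbit, no study of its weak cluster points, no lemma on perturbed scalar recursions and no division into cases. The invariance of *large* balls is the usual way to prove boundedness, as in Step 1 of [7]. Here arbitrarily *small* balls are shown to be invariant, a formulation that we have not found in earlier work. The attention to steps that increase the distance to $x^*$ is due to Maingé [10]. The product estimate in Step 4 is the one behind Xu's lemma [14], and (3.1) is an estimate of the kind used by Yamada [15].

(d) Step 2 needs less information about the constituent mappings than either earlier proof. It does not use the limit $W=\lim W_n$ of [7] or the weighted descent inequality of [13]. The induction (3.3), an asymptotic form of the strict convexity argument for W-mappings (see [12]), replaces both. Inequality (2.2) replaces the resolvent identities and the separate weak limit arguments for equilibrium problems and inclusions. The mapping $G$ only has to be nonexpansive, so its two factors need no residual estimates. The quantitative estimates of [13] also give convergence rates under error bounds, which our argument does not provide.
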